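# The Number of Minimal Vectors of Random Bilevel Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value function of a bilevel integer program is determined by its values at the bilevel minimal right-hand sides. The follower's value function is determined by the level-set minimal ones. We count both kinds of vectors when the follower has $n$ binary variables and a fixed number $m$ of constraints with independent uniform $[0,1]$ coefficients. If the follower's objective coefficients are also uniform on $[0,1]$, the two sets coincide. Their size is then asymptotic to $K_m(n^2/\ln n)^m$, in expectation and in probability, with an explicit constant $K_m$. This is also the number of Pareto-optimal solutions of the random $m$-dimensional knapsack problem, and $K_1=\pi^2/9$. If the coefficients of both objectives are uniform on $\{1,\dots,R\}$ for a fixed $R\ge2$, the two sets separate. Up to logarithmic factors, the expected number of level-set minimal vectors is $n^{2m-1}$, while that of bilevel minimal vectors is $n^{2m-1/2}$.

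**Keywords:** Bilevel Programming; Integer Programming; Value Functions; Pareto Optima; Average-case Analysis

## 1 Introduction

In many bilevel programs the leader influences the follower only through the resources left to the follower. The lower level is then summarized by two functions of the right-hand side: the follower's optimal value, and the leader's benefit from the follower's response. Once these functions are tabulated, a decision of the leader can be evaluated without solving an integer program.

Trapp et al. [13] showed that an integer programming value function need only be stored at its *level-set minimal* vectors. Zhang and Özaltın [14] introduced the *bilevel minimal* vectors, which play the same role for bilevel programs, and showed by an example that the second set can be larger than the first. Their branch-and-cut algorithm relies on value function tables, and memory is one of its main limitations. This raises two questions. How large is the smallest table on a typical instance? How much does the second level add to it?

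We answer both questions for binary followers with a fixed number $m$ of uniformly random real constraints. For a continuous uniform objective, we prove an asymptotic formula and a law of large numbers (Theorem 1). For bounded uniform integer objectives, we show that the second level enlarges the expected table by a factor of $\sqrt n$, up to logarithms (Theorem 2).

The closest earlier work concerns Pareto optima. Without ties, minimal vectors correspond to the Pareto-optimal knapsack fillings enumerated by Nemhauser and Ullmann [11]. For $m=1$, Beier and Vöcking [2] proved that their expected number is polynomial, and Beier et al. [1] improved the bound to $O(n^2)$. The $\Omega(n^2)$ lower bound in [2] uses one row of exponentially growing coefficients. For fixed $m$, Röglin and Teng [12] obtained a polynomial bound. Moitra and O'Donnell [10] reduced it to $O(n^{2m})$, and Brunsch and Röglin [4] gave the corresponding bounds for all moments. Goyal and Rademacher [8] proved a lower bound of $\Omega(n^m)$ for symmetric distributions and pointed out the remaining gap. We know of no published determination of the order of growth in the uniform model, even for $m=1$. Theorem 1 gives the order and the leading constant. In particular, the count is $o(n^{2m})$.

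Several of our tools come from earlier work. Restricting attention to items of small reduced cost goes back to studies of random knapsacks [5, 7, 9]. Proposition 1 is a local form of the witness argument in [10]. Our product measure on subsets is of the kind Fristedt [6] used for partitions. Splitting factorial moments by rank follows work on number partitioning [3]. The main new step is to compare the near-optimal responses with a conditionally Poisson process. Its intensity is random, but its density of undominated points is asymptotically deterministic.

Section 2 formulates the models and states the theorems. Section 3 derives general properties of minimal vectors. Section 4 analyzes a Poisson model of the near-optimal responses. Sections 5 and 6 prove the two theorems, and Section 7 concludes.

## 2 Model formulation

Let $A$ be a nonnegative $m\times n$ matrix with columns $a_j$. For $\beta\in\mathbb R^m_+$, define

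$$\psi(\beta)=\max\{t^Ty\mid Ay\le\beta,\ y\in\{0,1\}^n\},$$
$$\phi(\beta)=\max\{d^Ty\mid t^Ty=\psi(\beta),\ Ay\le\beta,\ y\in\{0,1\}^n\}.$$

In the optimistic bilevel program, the leader chooses $x$ to maximize $c^Tx+\phi(b-Bx)$. The following notions are those of [13] and [14, Proposition 6], stated for real data.

**Definition 1.** A vector $\beta\ge0$ is *level-set minimal* if $\psi(\beta')<\psi(\beta)$ whenever $0\le\beta'\le\beta$ and $\beta'\ne\beta$. It is *bilevel minimal* if $(\psi(\beta'),\phi(\beta'))$ is lexicographically smaller than $(\psi(\beta),\phi(\beta))$ for all such $\beta'$. The two sets are denoted by $\tilde{\mathbf B}\subseteq\bar{\mathbf B}$.

The pair $(\psi(\beta),\phi(\beta))$ is the lexicographic maximum of its values at the elements of $\bar{\mathbf B}$ below $\beta$. Every table with this lookup property must contain $\bar{\mathbf B}$.

We consider two models. In both, the entries of $A$ are uniform on $[0,1]$ and all random coefficients are independent.

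- In the *continuous model*, each $t_j$ is uniform on $[0,1]$ and $d$ is arbitrary.
- In the *integer model*, each $t_j$ and $d_j$ is uniform on $\{1,\dots,R\}$, with $R\ge2$ fixed.

For $\lambda>0$, let $\rho(\lambda)=\operatorname{vol}\{a\in[0,1]^m\mid\lambda^Ta\le1\}$. Note that $\lambda_k\rho(\lambda)\le1$ for every $k$. Let $A_0\in\mathbb R^{m\times m}$ and $t_0\in\mathbb R^m$ have independent uniform $[0,1]$ entries, and let $\lambda$ solve $A_0^T\lambda=t_0$. Define the finite positive constant

$$K_m=\frac1{m!}\Big(\frac{\pi^2}{3m}\Big)^m\,\mathbb E\Big[\mathbf 1\{\lambda>0\}\,|\det A_0|\prod_{k=1}^m\lambda_k\rho(\lambda)\Big].\tag{1}$$

For $m=1$ the expectation is $\mathbb E\min(A_0,t_0)=1/3$, so $K_1=\pi^2/9$.

**Theorem 1.** *Fix $m\ge1$. In the continuous model, $\tilde{\mathbf B}=\bar{\mathbf B}$ almost surely, and*

$$\lim_{n\to\infty}\mathbb E\left|\frac{|\bar{\mathbf B}|}{(n^2/\ln n)^m}-K_m\right|=0 .$$

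**Theorem 2.** *Fix $m\ge1$ and $R\ge2$. In the integer model there is a constant $C$ such that, for all large $n$,*

$$\frac{n^{2m-1}}{(\ln n)^C}\le\mathbb E|\tilde{\mathbf B}|\le Cn^{2m-1},\qquad \frac{n^{2m-1/2}}{(\ln n)^C}\le\mathbb E|\bar{\mathbf B}|\le Cn^{2m-1/2}.$$

From now on $n$ is large and $L=\ln n$. The letters $c$ and $C$ denote positive constants that are independent of $n$ and may change from line to line.

## 3 Properties of minimal vectors

### 3.1 Undominated solutions

We say that $y'$ *dominates* $y$ if $y'\neq y$, $Ay'\le Ay$, and $(t^Ty',d^Ty')\ge(t^Ty,d^Ty)$ lexicographically. Almost surely the vectors $Ay$ are distinct, which we assume throughout. Domination is then a strict partial order. Hence every dominated solution is dominated by an undominated one.

**Lemma 1.** *$\bar{\mathbf B}=\{Ay\mid y\text{ is undominated}\}$. The same holds for $\tilde{\mathbf B}$ when $d$ is replaced by $0$.*

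*Proof.* Let $\beta\in\bar{\mathbf B}$, and let $y$ attain $\phi(\beta)$. Both value functions agree at $Ay$ and $\beta$, so $Ay=\beta$. A solution dominating $y$ would attain the same values at a smaller right-hand side. Conversely, an undominated $y$ is the unique lexicographic optimum at $Ay$, and it is infeasible at every smaller right-hand side. □

In the continuous model the numbers $t^Ty$ are almost surely distinct, so $\tilde{\mathbf B}=\bar{\mathbf B}$. We use the following special case of a published moment bound.

**Theorem 3** ([4, Theorem 4]). *Fix $m$. Let $\mathcal Y\subseteq\{0,1\}^k$ and one injective objective on $\mathcal Y$ be arbitrary. Add $m$ linear objectives with independent uniform $[0,1]$ coefficients, and minimize all objectives. The number of Pareto-optimal solutions has second moment at most $C(k+1)^{4m}$, where $C$ depends only on $m$.*

Let $\Delta=\{\alpha\in\mathbb R_+^{m+1}\mid\sum_{k=0}^m\alpha_k=1\}$. For $\alpha\in\Delta$, put

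$$r_j(\alpha)=\alpha_0t_j-\sum_{k\ge1}\alpha_ka_{kj},\qquad y^\alpha_j=\mathbf 1\{r_j(\alpha)>0\},\qquad \nu(\alpha)=\mathbb E[a_1y_1^\alpha].$$

The *loss* of a solution $y$ is

$$\ell_\alpha(y)=\sum_jr_j(\alpha)(y_j^\alpha-y_j)=\sum_j|r_j(\alpha)|\,|y_j^\alpha-y_j|.$$

**Lemma 2.** *The following hold in both models.*

*(i) Suppose $t^Ty=\psi(Ay)$. Let $\lambda$ be an optimal dual solution of the follower's LP relaxation at $Ay$, and let $\alpha\in\Delta$ be proportional to $(1,\lambda)$. Then $\ell_\alpha(y)\le m\max_jt_j$.*

*(ii) The map $\nu$ is Lipschitz. There is an event $\mathcal E$ of probability at least $1-e^{-cL^2}$ on which, for all $\alpha$ and $y$,*

$$\|y-y^\alpha\|_1\le(C+\ell_\alpha(y))\sqrt n,\qquad\|Ay^\alpha-n\nu(\alpha)\|_\infty\le L\sqrt n .$$

*Proof.* By duality, $\ell_\alpha(y)$ is $\alpha_0$ times the integrality gap at $Ay$. Rounding down a basic optimal solution proves (i).

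For (ii), first note that $\mathbb P(|r_1(\alpha)|\le h)\le Ch$ for all $\alpha$ and $h$. Indeed, either some uniform $[0,1]$ variable has weight at least $1/(4m)$, or we are in the integer model and $r_1(\alpha)\ge1/2$. It follows that $\nu$ is Lipschitz.

Apply the Chernoff and Hoeffding bounds on a $1/n$-net of $\Delta$. With the stated probability, every net point has at most $C\sqrt n$ items with $|r_j|\le2/\sqrt n$, and satisfies the second inequality with $L/2$ in place of $L$. Passing to the nearest net point gives the second inequality for every $\alpha$. It also shows that at most $C\sqrt n$ items have $|r_j(\alpha)|\le1/\sqrt n$. Among the other items, $y$ and $y^\alpha$ differ in at most $\ell_\alpha(y)\sqrt n$. □

### 3.2 A local upper bound

Fix an integer $q\ge0$, a partition of $\{0,1\}^n$ into classes, and an injective function $w_0$ on $\{0,1\}^n$. Let $W$ be a $q\times n$ matrix with independent uniform $[0,1]$ entries, and put $w_k(y)=(Wy)_k$ for $k\ge1$. Call $y$ *efficient* if no $z$ in its class has $w_k(z)<w_k(y)$ for all $0\le k\le q$.

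**Proposition 1.** *Let $Q\subset\mathbb R^q$ be a fixed unit cube, and let $\mathcal U$ be a random set of efficient solutions with $Wy\in Q$. Suppose that, for each set $J$ of at most $q$ indices, the classes meeting $\mathcal U$ lie in a collection $\mathcal C_J$ determined by the columns of $W$ outside $J$. Then*

$$\mathbb E|\mathcal U|\le C\sum_{|J|\le q}\mathbb E|\mathcal C_J|,$$

*where $C$ depends only on $q$.*

*Proof.* Almost surely every $w_k$ is injective. Let $y$ be efficient, let $\beta_k=w_k(y)$, and let $\mathcal R_0$ be the class of $y$. For $i=0,\dots,q-1$, consider

$$\{z\in\mathcal R_i\mid w_k(z)<\beta_k\text{ for all }k>i\}.$$

If this set is empty, skip step $i$ and put $\mathcal R_{i+1}=\mathcal R_i$. Otherwise let $y^i$ minimize $w_i$ over it, let $j_i$ be the first index where $y^i$ and $y$ differ, and put

$$\mathcal R_{i+1}=\{z\in\mathcal R_i\mid w_i(z)<w_i(y^i),\ z_{j_i}=y_{j_i}\}.$$

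By induction, $y\in\mathcal R_i$ and no $z\in\mathcal R_i$ has $w_k(z)<\beta_k$ for all $k\ge i$. Hence $y$ minimizes $w_q$ over $\mathcal R_q$.

Let $J$ be the set of the indices $j_i$. The *type* of $y$ records the steps performed, the indices $j_i$, and the patterns $y^i_J$ and $y_J$. There are $O(1)$ types for each $J$. The square matrix with rows $y^i_J-y_J$ is triangular with diagonal entries $\pm1$.

Fix a type, a class, and the columns outside $J$. Write $w_k(z)=e_k(z)+W_{k,J}z_J$, where $e_k$ is now fixed. For $1\le k\le q$ and each performed step $i$, define

$$\Phi_{k,i}=W_{k,J}(y^i_J-y_J)-\mathbf 1\{k>i\}\,e_k(y).$$

For fixed $y$, the map $W_J\mapsto\Phi$ preserves volume.

Suppose $z_J=y^i_J$. Then $e_k(z)+\Phi_{k,i}$ equals $w_k(z)-\beta_k$ for $k>i$, and equals $w_k(z)-W_{k,J}y_J$ for $k\le i$. If instead $z_J=y_J$, then $e_k(z)=w_k(z)-W_{k,J}y_J$. Thus $\Phi$ determines all comparisons needed to find the $y^i$ in turn among the solutions with their prescribed patterns, and finally to find $y$.

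For each $y$ in the class, take the set of matrices $W_J$ for which $y$ is efficient, has the given type, and satisfies $Wy\in Q$. We have shown that these sets have disjoint images. For $k>i$, the coordinate $\Phi_{k,i}=W_{k,J}y^i_J-\beta_k$ lies in a fixed interval of length $q+1$. All other coordinates lie in $[-q,q]$. The volumes therefore sum to $O(1)$. Summing over the classes in $\mathcal C_J$ and over types proves the bound. □

Condition on $t$, and take a single class, $w_0(y)=-t^Ty$ and $W=A$. This gives the following.

**Corollary 1.** *In the continuous model, a fixed unit cube contains $O(n^m)$ elements of $\bar{\mathbf B}$ in expectation.*

## 4 A Poisson model of the near-optimal responses

This section studies an idealized process of items with small reduced costs. Section 5 couples it to the follower's problem. For a fixed constant $C_0$, the data are:

- a convex set $\Xi$ with $[0,1/m]^m\subseteq\Xi\subseteq[0,1]^m$;
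- scales $\tau_1,\dots,\tau_m\in[nL^{-C_0},nL^{C_0}]$;
- a nonempty set $\mathcal Z\subset[-m-1,m+1]^m$ of at most $2^m$ shifts, at mutual distance at least $n^{-1/2}$.

All estimates are uniform in these data. A quantity is *negligible* if it is $O(L^{-a})$ for every fixed $a$.

Let the *energies* $u_j$ form a Poisson process on $(0,\infty)$ of rate $\Lambda=6mL/\pi^2$. Give them independent *marks* $\xi_j$, uniform on $\Xi\cup(-\Xi)$. A *configuration* is a pair $\sigma=(z,S)$ with $z\in\mathcal Z$ and $S$ a finite set of indices. It is *proper* if $S\ne\emptyset$. Put

$$X(\sigma)=z+\sum_{j\in S}\xi_j,\qquad x_k(\sigma)=\tau_kX_k(\sigma),\qquad U(\sigma)=\sum_{j\in S}u_j .$$

A configuration $\sigma'\ne\sigma$ dominates $\sigma$ if

$$x(\sigma')\le x(\sigma)\quad\text{and}\quad\sum_k\big(x_k(\sigma)-x_k(\sigma')\big)\le U(\sigma)-U(\sigma').\tag{2}$$

Let $N^*$ count the proper configurations with $x\in[0,1)^m$ that no proper configuration dominates.

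**Proposition 2.** *(i) Except with negligible probability, some proper configuration has $x\in[-2,-1]^m$ and $U\le2mL$.*

*(ii) For every fixed $b>0$, $\mathbb E\min(N^*,L^b)\to1$.*

### 4.1 The local intensity

Let $Z=|\mathcal Z|\prod_j(1+e^{-u_j})$ and $g(\sigma)=e^{-U(\sigma)}/Z$. Under the probability measure $g$, the shift is uniform and each $j$ belongs to $S$ independently with probability $p_j=p(u_j)$, where $p(u)=1/(1+e^u)$. Put $V(\sigma)=U(\sigma)+\ln Z$, so that $0\le U\le V$.

The entropy $\mathcal H(u)=\ln(1+e^{-u})+up(u)$ has integral $\pi^2/6$ over $(0,\infty)$. By the choice of $\Lambda$, the random vector

$$\zeta=\Big(\sum_jp_j\xi_j,\ \sum_j\mathcal H(u_j)-mL\Big)$$

has mean zero. Given the shift, the $g$-mean of $(X,V)$ is $(0,mL)+\zeta+O(1)$. Define

$$\Sigma=\int_0^\infty p(u)(1-p(u))\,\mathbb E\big[(\xi,u)(\xi,u)^T\big]\,du .$$

Its eigenvalues lie between two positive constants. Set

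$$\omega=\exp\Big(-\frac{\zeta^T\Sigma^{-1}\zeta}{2\Lambda}\Big),\qquad\gamma=\det(2\pi\Lambda\Sigma)^{-1/2},\qquad v=\prod_k\tau_k^{-1}.$$

Bernstein's inequality for Poisson sums gives $\mathbb P(|\zeta|>r)\le Ce^{-cr^2/L}$ for $r\le L$. Hence, for each fixed $a$ and with $c$ independent of $a$,

$$\mathbb P(\omega<L^{-a})\le CL^{-ca}.\tag{3}$$

The *height* of a configuration is

$$s(\sigma)=V(\sigma)+\ln(v\gamma)=V(\sigma)-mL+O(\ln L).$$

Thus $g(\sigma)=v\gamma e^{-s(\sigma)}$, and $U$ may be replaced by $s$ in (2).

Let $\delta=\exp(-L^{0.1})$, and let $f_\delta$ be the density of $\mathcal N(0,\delta^2I_m)$. Let $\mu$ be the measure on $\mathbb R$ that places mass $b_\sigma=vf_\delta(X(\sigma))$ at $s(\sigma)$ for every configuration $\sigma$. Put

$$M(s)=\mu(-\infty,s],\qquad M^*(s)=\int\frac{(s-s')_+^m}{m!}\,\mu(ds')=\int_0^\infty M(s-r)\frac{r^{m-1}}{(m-1)!}\,dr .$$

By (2), $M^*(s)$ is the $dx\otimes\mu$ measure of the region that dominates a point of height $s$.

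**Lemma 3.** *There is an event $\mathcal T$ of probability at least $1-\exp(-cL^{0.2})$ on which both $M(s)$ and $M^*(s)$ are at most $Ce^s$ for all $s$, and equal $(1+o(1))\,\omega e^s$ uniformly for $|s|\le L^{0.3}$.*

*Proof.* Let $w_j=(\xi_j,u_j)$ and $\Gamma=\sum_jp_j(1-p_j)w_jw_j^T$. For $\eta\in\mathbb R^{m+1}$, put

$$\Psi(\eta)=\exp\Big(-\frac{\delta^2|\eta|^2}2-\frac16\sum_{u_j\le1}(1-\cos\eta^Tw_j)\Big).$$

Let $\mathcal T$ be the event that

$$|\zeta|\le L^{0.6},\qquad\|\Gamma-\Lambda\Sigma\|\le L^{0.6},\qquad\sum_j|w_j|^3e^{-u_j/2}\le CL,$$
$$\sum_{u_j\le1}w_jw_j^T\succeq cL\,I,\qquad\int_{|\eta|\ge1/(m+1)}\Psi(\eta)\,d\eta\le e^{-cL}.$$

Bernstein's inequality gives the required probability for the first four conditions. A vector $w_j$ with $u_j\le1$ has bounded density and bounded support. Therefore $\mathbb E(1-\cos\eta^Tw_j)\ge c$ for $|\eta|\ge1/(m+1)$. By the Poisson exponential formula, the last integral has mean at most $C\delta^{-m-1}e^{-cL}$. Markov's inequality gives the fifth condition.

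Work on $\mathcal T$. Let $q$ be the density, under $g$, of $(X,V)$ plus an independent $\mathcal N(0,\delta^2I_{m+1})$ vector. We claim that

$$q\le C\gamma\ \text{ everywhere},\qquad q(w)=(1+o(1))\gamma\omega\ \text{ if }|w-(0,mL)|\le5L^{0.3}.\tag{4}$$

It suffices to prove this for each shift. Let $e=-\zeta+O(L^{0.3})$ be the difference between $w$ and the mean. Tilt the distribution exponentially by $\vartheta=\Gamma^{-1}e=O(L^{-0.4})$, and let $q_\vartheta$ be the tilted density. The inclusions remain independent, with probabilities $p_j'\le Ce^{-u_j/2}$. Moreover, $p_j'(1-p_j')\ge1/6$ when $u_j\le1$.

The centered log-moment generating function has third derivatives $O(L)$ between $0$ and $\vartheta$. Taylor's formula gives

$$q(w)=\exp\big(-\tfrac12e^T\Gamma^{-1}e+O(L^{-0.2})\big)\,q_\vartheta(w)=(1+o(1))\,\omega\,q_\vartheta(w).$$

It also shows that the tilted mean is $w+O(L^{0.2})$ and the tilted covariance is $\Lambda\Sigma+O(L^{0.6})$.

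The third absolute moments of the summands total $O(L)$. So the tilted characteristic function, centered at $w$ and evaluated at $\eta/\sqrt\Lambda$, is $e^{-\eta^T\Sigma\eta/2}+o(1)$ for each fixed $\eta$. Its modulus at $\eta$ is at most $\Psi(\eta)$, and $\Psi(\eta)\le e^{-cL|\eta|^2}$ for $|\eta|\le1/(m+1)$. Fourier inversion, dominated convergence and the fifth condition give $q_\vartheta(w)=(1+o(1))\gamma$. The same modulus bound without tilting gives $q\le C\gamma$. This proves (4).

Let $G\sim\mathcal N(\delta^2,\delta^2)$. Since $g(\sigma)=v\gamma e^{-s(\sigma)}$, the convolution of $\mu$ with the law of $G$ has density

$$e^{-\delta^2/2}\,\gamma^{-1}e^s\,q\big(0,s-\ln(v\gamma)\big).$$

We have $\omega\ge\exp(-CL^{0.2})$ on $\mathcal T$. By (4), the function $\tilde M(s)=\mathbb E_GM(s-G)$ is therefore at most $Ce^s$, and equals $(1+o(1))\omega e^s$ for $|s|\le3L^{0.3}$. Monotonicity gives $M(s)\le2\tilde M(s+\delta^2)\le Ce^s$, and then

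$$\tilde M(s-\sqrt\delta)-e^{s-c/\delta}\le M(s)\le(1+o(1))\,\tilde M(s+\sqrt\delta).$$

Thus $M(s)=(1+o(1))\omega e^s$ for $|s|\le2L^{0.3}$. Integrating gives the statements about $M^*$. □

### 4.2 Comparison with a conditionally Poisson process

Fix $a\ge1$, and put $s^*=3a\ln L$. Define the window

$$\mathcal W=[-2mL,2mL]^m\times[-(m+\tfrac12)L,\ s^*].$$

No configuration lies below the window, because $V\ge0$. Let $\Pi$ consist of the points $(x(\sigma),s(\sigma))\in\mathcal W$ with $\sigma$ proper. Given all energies and marks, let $\Pi'$ be a Poisson process on $\mathcal W$ with intensity $dx\otimes\mu$.

**Lemma 4.** *Fix $k,l\ge0$. Let $F(\omega;P_1,\dots,P_k;s_1,\dots,s_l)$ be a deterministic function that vanishes unless all $P_i\in\mathcal W$ and all $s_i\le s^*$. Suppose $|F|$ and the Lipschitz constant of $F$ in $\omega$ are at most $L^C$. Then the expectation of*

$$\sum_{P_1,\dots,P_k\in\Pi\ \mathrm{distinct}}\ \int F\,d\mu^{\otimes l}$$

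*changes by a negligible amount when $\Pi$ is replaced by $\Pi'$.*

*Proof.* The set $\mathcal S=\{\sigma\mid s(\sigma)\le s^*\}$ depends only on the energies. Each of its members has $g(\sigma)\ge vL^{-C}$, so $|\mathcal S|\le L^C/v$.

Condition on the energies. Both expectations are sums over tuples $(\sigma_1,\dots,\sigma_{k+l})\in\mathcal S^{k+l}$. For $\Pi$, the first $k$ configurations are proper and distinct, their positions are $x(\sigma_i)$, and the last $l$ carry weights $b_{\sigma_i}$. For $\Pi'$, all configurations carry these weights, and the $k$ positions are integrated against Lebesgue measure.

Call a tuple *generic* if, for every nonempty set of its entries, at least two indices belong to the sets $S_i$ of exactly those entries. Take $r$ independent samples from $g$, with $r$ fixed, and average over the energies. The number of indices with a given membership pattern is Poisson with mean at least $cL$. Therefore

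$$\mathbb E\,\#\{\text{nongeneric tuples in }\mathcal S^r\}\le(L^C/v)^re^{-cL}.\tag{5}$$

*Generic tuples.* For each $i$, choose two indices that belong to $S_i$ alone, and condition on all other marks. Then $X(\sigma_i)=z_i'+\xi_i'+\xi_i''$ with $z_i'$ fixed. For fixed position arguments $\mathbf x$ of $F$, the joint density of the $X(\sigma_i)$, weighted by $F$, is

$$G_{\mathbf x}(X_1,\dots,X_{k+l})=\int F\ \prod_if(\xi_i')\,f(X_i-z_i'-\xi_i')\,d\xi',$$

where $f$ is the density of a mark. This density $f$ is bounded, and $\|f(\cdot+h)-f\|_1\le C|h|$ because $\Xi$ is convex. Also, $\omega$ is $O(1)$-Lipschitz in each mark. Hence $G_{\mathbf x}$ is $L^C$-Lipschitz.

In both sums, each argument of $G_{\mathbf x}$ is either integrated against $f_\delta$ or has norm at most $L^C/n$. Both terms therefore equal

$$v^{k+l}\Big(\int G_{\mathbf x}(0)\,d\mathbf x+O(\delta L^C)\Big).$$

The total difference over generic tuples is $O(\delta L^C)$, which is negligible.

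*Nongeneric tuples.* Every weight satisfies $b_\sigma\le v\delta^{-m}$. By (5), the contribution to the sum for $\Pi'$ is at most $L^C\delta^{-m(k+l)}e^{-cL}$.

For $\Pi$, let $r$ be the rank of the incidence vectors of $S_1,\dots,S_k$. After reordering, the first $r$ form a basis. They have a nonzero integer minor of order $r$, so the joint density of their $X$-values is bounded. They all fall in the window with probability at most $(L^Cv)^r$. If $r=k$, then (5) gives the same bound as before.

Suppose $r<k$. An $r$-dimensional space contains at most $2^r$ binary vectors, so there are $O(1)$ choices for $\sigma_{r+1},\dots,\sigma_k$. If $(\sigma_1,\dots,\sigma_r)$ is generic, the only nonzero binary vectors in the span are the $r$ basis vectors. Indeed, indices in exactly one set force all coefficients into $\{0,1\}$, and indices in exactly two sets forbid two nonzero coefficients. Two distinct configurations with the same set have $X$-values at least $n^{-1/2}$ apart, so they cannot both lie in the window. Thus only nongeneric $r$-tuples contribute. By (5), their total is at most $L^C\delta^{-ml}e^{-cL}$, which is negligible. □

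We always have $M(s^*)\le L^C\delta^{-m}$. Hence the complement of $\mathcal T$ contributes negligibly to each of these expectations for $\Pi'$.

### 4.3 Counting the undominated points

*Proof of Proposition 2.* Put $h(s)=\max(\omega,L^{-a})\,e^s$ and $\mathcal G_0=\mathcal T\cap\{\omega\ge L^{-a}\}$.

(i) Let $s_0=2a\ln L$. Let $N_0$ count the points of $\Pi$ with $x\in[-2,-1]^m$ and $s\le s_0$. Expanding the square and applying Lemmas 4 and 3 gives

$$\mathbb E\frac{(N_0-M(s_0))^2}{h(s_0)^2}\le\mathbb E\frac{M(s_0)}{h(s_0)^2}+O(L^{-a})=O(L^{-a}).$$

On $\mathcal G_0\cap\{N_0=0\}$, the variable on the left is $1+o(1)$. Together with (3), this shows that $\mathcal G=\mathcal G_0\cap\{N_0>0\}$ fails with probability $O(L^{-ca})$. A configuration counted by $N_0$ has $U\le V\le2mL$. Since $a$ is arbitrary, (i) follows.

(ii) Choose $a$ so large that $L^b\,\mathbb P(\mathcal G^c)\to0$. The sums below run over the points $P=(x,s)\in\Pi$ with $x\in[0,1)^m$. By (2), every configuration dominating such a point lies in the window. Let $D(P)$ be the number of proper configurations dominating $P$.

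Fix $T\ge1$. Let $\chi$ equal $1$ on $[0,T]$, vanish on $[2T,\infty)$, and be linear in between. With $h=h(s)$, define

$$N_1=\sum_P\chi(h)\,\mathbf 1\{D(P)=0\},\qquad N_2=\sum_P(1-\chi(h))\frac{(D(P)-M^*(s))^4}{h^4}.$$

Clearly $N_1\le N^*$. On $\mathcal G$, every configuration counted by $N^*$ has height at most $s_0+3m\le s^*$. Lemma 3 then gives $N^*\le N_1+2N_2$ on $\mathcal G$.

For $\Pi'$, the Mecke formula replaces $D(P)$ by a Poisson variable of mean $M^*(s)$. Its fourth central moment is $3M^*(s)^2+M^*(s)$. Expand the fourth power and apply Lemma 4. Splitting the range $h\ge T$ dyadically and using Lemma 3, we get

$$\mathbb EN_2=\mathbb E\int_{s\le s^*}(1-\chi(h))\frac{3(M^*)^2+M^*}{h^4}\,d\mu+o(1)\le\frac CT+o(1).$$

Similarly, for each fixed $i\ge0$,

$$\mathbb E\sum_P\chi(h)\binom{D(P)}i=\mathbb E\int\chi(h)\frac{(M^*)^i}{i!}\,d\mu+o(1)\longrightarrow\int_0^\infty\chi(h)\frac{h^i}{i!}\,dh .$$

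To justify the limit, note that on $\mathcal G_0$ both $M(s)$ and $M^*(s)$ equal $h(s)+o(1)$, uniformly for $h(s)\le2T$. On $\mathcal T\setminus\mathcal G_0$ the integral is bounded, and this event has probability $o(1)$.

The Bonferroni inequalities now give

$$\mathbb EN_1\to\int_0^\infty\chi(h)e^{-h}\,dh\in[1-e^{-T},1].$$

Lemma 4 also gives $\mathbb EN_1^2\le\mathbb E\big(\sum_P\chi(h)\big)^2=O(1)$ for fixed $T$. Finally,

$$\mathbb EN_1-L^{-b}\,\mathbb EN_1^2\le\mathbb E\min(N^*,L^b)\le\mathbb EN_1+2\,\mathbb EN_2+L^b\,\mathbb P(\mathcal G^c).$$

Let $n\to\infty$ and then $T\to\infty$. □

## 5 Counting minimal vectors in the continuous model

### 5.1 Bases and cells

For a set $I$ of $m$ items, let $\lambda$ solve $A_I^T\lambda=t_I$. Put

$$r_j=t_j-\lambda^Ta_j,\qquad y^I_j=\mathbf 1\{r_j>0\},\qquad P_I=Ay^I+A_I[0,1]^m.$$

Call $I$ *admissible* if $L^{-m-1}\le\lambda_k\le L^{m+1}$ for all $k$. Almost surely $r_j\ne0$ for $j\notin I$. For admissible $I$, the vector $\lambda$ is the unique optimal dual solution at every interior point of $P_I$. Hence the parallelepipeds of different admissible bases have disjoint interiors.

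Condition on the columns of an admissible $I$. The other columns remain independent and uniform. With $\rho=\rho(\lambda)$, define

$$\theta=\frac{\pi^2\rho n}{3mL},\qquad\kappa_k=\min(1,1/\lambda_k),\qquad\tau_k=\theta\lambda_k\kappa_k,$$

and let $\kappa=\operatorname{diag}(\kappa_k)$. The scales $\tau_k$ and the set $\Xi=\kappa^{-1}\{a\in[0,1]^m\mid\lambda^Ta\le1\}$ satisfy the assumptions of Section 4.

Tile $\mathbb R^m$ by half-open boxes with sides $1/(\theta\lambda_k)$, one of which has its lower corner at $Ay^I$. The boxes meeting $P_I$ are its *cells*. A cell is *regular* if it lies in $P_I$ at distance at least $n^{-1/2}$ from the boundary. Since $\theta\lambda_k\le Cn/L$, there are $O(n^{m-1/2})$ irregular cells. The number of regular cells is

$$|\det A_I|\prod_k\theta\lambda_k+O(n^{m-1/2}).\tag{6}$$

Fix a cell $Q$ by its position relative to $Ay^I$, and let $\beta^0$ be its lower corner. Let $N(Q)=|\bar{\mathbf B}\cap Q|$. For $j\notin I$, put

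$$u_j=\theta|r_j|,\qquad\xi_j=-\operatorname{sign}(r_j)\,\kappa^{-1}a_j .$$

A solution $y$ corresponds to the configuration with

$$z=\kappa^{-1}(Ay^I+A_Iy_I-\beta^0),\qquad S=\{j\notin I\mid y_j\ne y^I_j\}.$$

Then $x_k=\theta\lambda_k(Ay-\beta^0)_k$ and $\theta\,t^Ty=\text{const}+\sum_kx_k-U$. Thus $Q$ becomes $[0,1)^m$, and domination becomes (2).

The shifts are determined by the columns of $I$ and the relative position of $Q$, and they lie in $[-m-1,m+1]^m$. If $Q$ is regular, then $P_I$ contains a ball of radius $n^{-1/2}$. Its vertices, and hence the shifts, are then at least $n^{-1/2}$ apart.

Let $H=L^4$. The *core* is the process of pairs $(u_j,\xi_j)$ with $u_j\le H$. On $a\in[0,1]^m$, the density of $(r_j,a_j)$ is $\mathbf 1\{0\le\lambda^Ta+r\le1\}$. Within $|r|\le H/\theta$, it differs from $\mathbf 1\{\lambda^Ta\le1\}$ on a set of measure at most $L^C/n^2$. Each item belongs to the core with probability at most $L^C/n$, and $2\rho n/\theta=\Lambda$. The Poisson approximation of the binomial distribution therefore gives

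$$d_{TV}\big(\text{core},\ \text{process of Section 4 restricted to }u\le H\big)\le L^C/n.\tag{7}$$

### 5.2 The count in one cell

The estimates in this subsection are conditional on the columns of $I$, and uniform in $I$ and $Q$. Let $\mathcal A(Q)$ be the event that some proper configuration $\sigma^*$ satisfies

$$x(\sigma^*)<0,\qquad U(\sigma^*)-\sum_kx_k(\sigma^*)\le H-m.$$

Such a $\sigma^*$ uses only core items, and it dominates every configuration in $Q$ with $U\ge H$.

**Lemma 5.** *For every cell, $\mathbb P(\mathcal A(Q))\ge1-e^{-cL^2}$ and $\mathbb E[N(Q)^2\mathbf 1_{\mathcal A(Q)}]\le L^{C_1}$, where $C_1$ depends only on $m$.*

*Proof.* Form $\lfloor L^2\rfloor$ disjoint groups of $n'\sim n/L^2$ items outside $I$. Apply (7) and Proposition 2(i) to each group, with $n'$ in place of $n$ and with the single shift given by $y_I=0$. The corresponding parameter $\theta'$ satisfies $\theta/\theta'\sim L^2$. So each group yields, with probability at least $1/2$, a proper configuration with $x<0$ and $U-\sum_kx_k=O(L^3)$ in the original scale. The groups are independent, which proves the first claim.

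For $j\notin I$, round the entries of $a_j$ down to multiples of $1/n$ to obtain $\tilde a_j$. Condition on $t$ and on these rounded columns. The vectors $n(a_j-\tilde a_j)$ are still independent and uniform on $[0,1)^m$. With $\tilde r_j=t_j-\lambda^T\tilde a_j$, we have $|r_j-\tilde r_j|\le\|\lambda\|_1/n\le1/\theta$.

Let $J=\{j\notin I\mid\theta|\tilde r_j|\le H+1\}$. Let $k_0$ count the items outside $I$ with $|\tilde r_j|\le\|\lambda\|_1/n$. The conditioning leaves at most $2^{k_0}$ possibilities for $y^I$, all equal outside $J$. On $\mathcal A(Q)$, every undominated solution in $Q$ agrees with $y^I$ outside $I\cup J$.

Partition the solutions with this agreement into classes by the value of $\big(y_I,\sum_{j\in J}\tilde a_jy_j\big)$. The sides of $Q$ are at most $L^C/n$. So the classes that can meet $Q$ lie in a list, fixed by the conditioning, of length at most $2^{m+k_0}(L^C+2|J|)^m$.

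Within a class, $nAy$ is a constant plus a linear function of $y_J$ with independent uniform coefficients. An undominated solution is Pareto-optimal within its class. Theorem 3 and Minkowski's inequality bound the conditional second moment by $4^{k_0}(L+|J|)^C$. Finally, $k_0$ is binomial with mean at most $4m$, and $|J|$ is binomial with mean at most $L^C$. The Cauchy–Schwarz inequality completes the proof. □

Define $N^\circ(Q)$ in the same way as $N^*$, but using only core items. Put $b=C_1+1$ and $Y(Q)=\min(N^\circ(Q),L^b)$.

**Lemma 6.** *For regular cells, $\mathbb EY(Q)\to1$ and $\mathbb E|N(Q)\mathbf 1_{\mathcal A(Q)}-Y(Q)|\to0$.*

*Proof.* In the Poisson model, on the event of Proposition 2(i), deleting the indices with $u_j>H$ does not change $N^*$. So (7) and Proposition 2 give the first claim.

On $\mathcal A(Q)$, every configuration counted by $N(Q)$ or $N^\circ(Q)$ has $U<H$. By (2), its dominators use only core items and have $\|x\|_\infty\le H+1$. Configurations with $S=\emptyset$ are vertices of $P_I$, and they lie outside this range because $Q$ is regular. Hence $N(Q)=N^\circ(Q)$ on $\mathcal A(Q)$. By Lemma 5, the second expectation is at most $L^{C_1-b}+L^be^{-cL^2}$. □

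### 5.3 Proof of Theorem 1

Let $Y_I$ be the sum of $Y(Q)$ over the regular cells of $I$, with $Y_I=0$ if $I$ is not admissible. Let $Y=\sum_IY_I$. We proceed in three steps.

i) *We have $\mathbb E\big||\bar{\mathbf B}|-Y\big|=o((n^2/L)^m)$.*

There are polynomially many bases and cells. So $\mathcal E$ and all events $\mathcal A(Q)$ hold together with probability at least $1-e^{-cL^2}$. By Theorem 3 and the Cauchy–Schwarz inequality, the complement contributes $o(1)$. Assume that these events hold.

Let $y$ be undominated, and take an optimal LP basis at $Ay$. Let $\lambda$ be its dual solution, let $\alpha\in\Delta$ be proportional to $(1,\lambda)$, and put $\varepsilon=L^{-m-1}$.

If all $\alpha_k\ge\varepsilon$, then no slack variable is basic. The basis is then an admissible set $I$, and $Ay\in P_I$.

Otherwise, Lemma 2 places $Ay$ within $O(\varepsilon n)$ of $n\nu(\partial\Delta)$. The boundary $\partial\Delta$ is covered by $O(\varepsilon^{1-m})$ balls of radius $\varepsilon$, and $\nu$ is Lipschitz. So this neighborhood is covered by $O(\varepsilon n^m)$ fixed unit cubes. By Corollary 1, they contribute $O(\varepsilon n^{2m})=o((n^2/L)^m)$ in expectation.

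By Lemma 5, the irregular cells contribute $O(n^{2m-1/2}L^C)$. The regular cells are disjoint, and there are $O((n^2/L)^m)$ of them. Lemma 6 now proves the claim.

ii) *We have $\mathbb EY=(K_m+o(1))(n^2/L)^m$.*

By (6) and Lemma 6,

$$\mathbb EY=\binom nm\Big(\frac{\pi^2n}{3mL}\Big)^m\Big(\mathbb E\Big[\mathbf 1\{I\text{ admissible}\}\,|\det A_I|\prod_k\lambda_k\rho(\lambda)\Big]+o(1)\Big).$$

The integrand is bounded, so the expectation converges to the one in (1).

iii) *We have $\operatorname{Var}Y=o((n^2/L)^{2m})$.*

Each $Y_I$ is at most $L^Cn^m$, and it is a function of the columns of $I$ and of its core. Pairs of intersecting bases contribute at most $L^Cn^{4m-1}$ to the variance.

Let $I$ and $I'$ be disjoint, with dual vectors $\lambda$ and $\lambda'$. Except with probability $O(n^{-1/2})$, every column of either basis has reduced cost larger than $mn^{-1/2}$ in absolute value with respect to the other. Condition on such columns, with both bases admissible. Then neither basis meets the core of the other, and $\|\lambda-\lambda'\|_\infty\ge n^{-1/2}$.

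A further item lies in both cores only if $|r_j|$ and $|(\lambda-\lambda')^Ta_j|$ are both at most $L^C/n$. This has probability at most $L^Cn^{-3/2}$. The argument for (7) therefore couples the two cores to independent Poisson processes, with error at most $L^Cn^{-1/2}$. The columns of $I$ and $I'$ are independent as well. Hence $|\operatorname{Cov}(Y_I,Y_{I'})|\le L^Cn^{2m-1/2}$, and $\operatorname{Var}Y\le L^Cn^{4m-1/2}$.

The three steps together prove the theorem. □

## 6 Counting minimal vectors in the integer model

We now prove Theorem 2. With integer objectives the follower has many optimal responses, and the leader's objective selects among them. These responses differ in up to about $\sqrt n$ items, which is the source of the additional factor.

### 6.1 Upper bounds

Condition on $t$, $d$ and the last row of $A$. We apply Proposition 1 with $q=m-1$, with $W$ the first $m-1$ rows of $A$, and with $w_0(y)=(Ay)_m$. The classes are given by the value of $(t^Ty,d^Ty)$. For $\beta\in\{0,\dots,n\}^m$, let $\mathcal U$ consist of the undominated $y$ with $Ay\in\beta+[0,1]^m$. All of them are efficient.

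Fix $J$ with $|J|\le m-1$. Let $\psi_J$ be the follower's value function after deleting the items in $J$. The restriction $y'$ of any $y\in\mathcal U$ to the remaining items satisfies

$$t^Ty'=\psi_J(Ay'),\qquad Ay'\in\beta+[-m,1]^m.\tag{8}$$

The equality holds because a better solution in place of $y'$ would yield a solution dominating $y$. This is the exchange argument behind integer complementary slackness.

Let $\mathcal V_J(\beta)$ be the set of pairs $(t^Ty',d^Ty')$ over all $y'$ satisfying (8). It does not depend on the columns in $J$, so we may take $|\mathcal C_J|\le2^m|\mathcal V_J(\beta)|$. Proposition 1 gives

$$\mathbb E|\bar{\mathbf B}|\le C\sum_{|J|\le m-1}\mathbb E\sum_\beta|\mathcal V_J(\beta)|.\tag{9}$$

The number of possible values of $t^Ty'$ is at most

$$1+\psi_J(\beta+\mathbf 1)-\psi_J\big((\beta-m\mathbf 1)_+\big).$$

The function $\psi_J$ is nondecreasing with values in $[0,Rn]$. Hence these bounds sum to $O(n)$ along each line in the direction $\mathbf 1$, and to $O(n^m)$ over all $\beta$.

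Now let $y'$ and $y''$ satisfy (8), with $t^Ty'=t^Ty''$. Lemma 2(i) gives an $\alpha$ with $\ell_\alpha(y')\le mR$. Then

$$\ell_\alpha(y'')=\ell_\alpha(y')+\sum_{k\ge1}\alpha_k(Ay''-Ay')_k\le mR+m+1.$$

On the event $\mathcal E$ for the reduced instance, Lemma 2(ii) gives $\|y'-y''\|_1=O(\sqrt n)$. So each value of $t^Ty'$ occurs with $O(\sqrt n)$ values of $d^Ty'$. Off this event there are at most $Rn+1$ such values.

The right side of (9) is therefore $O(n^{m-1}\cdot n^m\cdot\sqrt n)$. Defining the classes by $t^Ty$ alone gives $\mathbb E|\tilde{\mathbf B}|=O(n^{2m-1})$.

### 6.2 Lower bounds

Let $h=L^3/n$. Take a grid of spacing $L^4/n$ in the parameter set

$$\lambda\in[2R,3R]^m,\qquad0\le\mu\le\frac1{5R\sqrt n}.$$

It has at least $n^{m+1/2}L^{-C}$ points. For a grid point, put

$$r_j=t_j+\mu d_j-\lambda^Ta_j,\qquad y^0_j=\mathbf 1\{r_j>0\},\qquad\ell(y)=\sum_jr_j(y_j^0-y_j).$$

**Lemma 7.** *For each grid point, with probability at least $3/4$, there are at least $ch^{1-m}$ undominated solutions with $\ell\le h$.*

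*Proof.* Let $k=\lceil m\log_2n\rceil$. Among the items with $t_j=d_j=1$, the expected number with $r_j\in(0,h/(2k)]$ is at least $cL^2$. The same holds for $[-h/(2k),0)$. With probability $1-o(1)$, we can pair the first $k$ items of one kind with the first $k$ of the other. Exchanging the items in any subset of these pairs turns $y^0$ into a solution $y^*$ with the same two objective values and with $\ell(y^*)\le h$.

Condition on all $t_j$, $d_j$ and $r_j$. The vectors formed by the first $m-1$ entries of the paired columns are independent and have bounded densities. Partition $\mathbb R^{m-1}$ into cubes of side $h$, and assign each $y^*$ to the cube containing the first $m-1$ entries of $Ay^*$. The expected number of ordered pairs assigned to a common cube is at most

$$2^k+C4^kh^{m-1}=O(4^kh^{m-1}).$$

By Markov's inequality and the Cauchy–Schwarz inequality, at least $ch^{1-m}$ cubes are occupied with probability at least $0.9$.

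Also, $\mathbb P(|r_j|\le\mu R)\le\mu R$, so $\sum_j(\mu R-|r_j|)_+$ has mean at most $1/25$. With probability at least $0.9$ this sum is at most $1/2$. In that case

$$\ell(y)+\mu d^T(y-y^0)\ge-\tfrac12\quad\text{for all }y.\tag{10}$$

Suppose all these events hold. Let $\hat y$ be an undominated solution that equals or dominates a given $y^*$. By the definition of $\ell$,

$$\ell(\hat y)+t^T(\hat y-y^0)+\mu d^T(\hat y-y^0)+\lambda^TA(y^*-\hat y)=\ell(y^*)\le h.$$

If $t^T(\hat y-y^0)\ge1$, then (10) makes the left side at least $1/2$, a contradiction. Hence $t^T\hat y=t^Ty^0$ and $d^T\hat y\ge d^Ty^0$. All four terms are thus nonnegative, so $\ell(\hat y)\le h$ and $\|A(y^*-\hat y)\|_\infty\le h$. Each $\hat y$ accounts for at most $3^{m-1}$ occupied cubes. □

**Lemma 8.** *With probability $1-o(1)$, no solution has $\ell\le h$ for two different grid points.*

*Proof.* Let $(\lambda,\mu)$ and $(\lambda',\mu')$ be grid points at $\ell_\infty$-distance $\varepsilon\ge L^4/n$. For an item with $t_j=1$, $d_j=i\in\{1,2\}$ and column $a$, the difference of the two reduced costs is

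$$f_i(a)=(\mu-\mu')\,i-(\lambda-\lambda')^Ta.$$

The first reduced cost vanishes at $a^{i,k}=(1+\mu i)e_k/\lambda_k$, where $e_k$ is the $k$th unit vector. We have

$$2f_1(a^{1,k})-f_2(a^{2,k})=-\frac{\lambda_k-\lambda_k'}{\lambda_k},\qquad f_2(a^{2,k})-f_1(a^{1,k})=\mu-\mu'-\mu\,\frac{\lambda_k-\lambda'_k}{\lambda_k}.$$

Hence $|f_i(a^{i,k})|\ge c\varepsilon$ for some $i$ and $k$. The function $f_i$ is $O(\varepsilon)$-Lipschitz. It therefore keeps its sign, and half this size, in a neighborhood of $a^{i,k}$ of constant radius.

Since $h=o(\varepsilon)$, this neighborhood contains a subset of $[0,1]^m$ of volume $\Omega(\varepsilon)$ on which one reduced cost exceeds $h$ and the other is below $-h$. Some item is of this kind except with probability $e^{-cL^4}$. Loss at most $h$ forces its variable to be $1$ for one grid point and $0$ for the other. A union bound over pairs of grid points completes the proof. □

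Lemmas 7 and 8 give

$$\mathbb E|\bar{\mathbf B}|\ge c\,n^{m+1/2}L^{-C}h^{1-m}\ge n^{2m-1/2}L^{-C}.$$

For $\tilde{\mathbf B}$, use only the grid points with $\mu=0$, of which there are at least $n^mL^{-C}$. For these points the proof of Lemma 7 also applies to domination with respect to $t$ alone. This gives $\mathbb E|\tilde{\mathbf B}|\ge n^{2m-1}L^{-C}$ and completes the proof of Theorem 2. □

## 7 Conclusions

We determined the size of the smallest value function table for a binary follower with a fixed number of uniformly random constraints. With a continuous uniform objective, the table has $(K_m+o(1))(n^2/\ln n)^m$ entries with high probability. With bounded uniform integer objectives, the expected table sizes have exponents $2m-1$ for the follower and $2m-\tfrac12$ for the bilevel program. In that model, almost all of the expected bilevel table consists of vectors that are not level-set minimal.

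The proofs use a continuous constraint matrix and do not allow $m$ to grow. They therefore do not cover the sparse integer matrices in the experiments of [14]. Extending the count to those matrices and to general integer variables remains open, as does finding the exact logarithmic factors in Theorem 2.
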